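# A Short Proof of Asymptotic Normality for the Outlier-Resistant CATE Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mo and Wang (2026) estimate the conditional average treatment effect (CATE) by kernel M-estimation with inverse propensity weights. Their main result is asymptotic normality under symmetric outcome distributions, an accurately estimated propensity score and an undersmoothed bandwidth. We give a short proof. After a deterministic transformation, the error of any solution is exactly a ratio of two kernel averages, and one elementary law of large numbers shows that the denominator tends to one. Consistency and linearization follow together. The argument covers every bounded, nondecreasing Lipschitz score with positive mean derivative. It also covers kernels that change sign, for which the usual convexity shortcut is unavailable. Two regularity conditions implicit in the original are made explicit, and examples show that neither can be omitted.

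*Key words and phrases:* Asymptotic normality, Conditional average treatment effect, Higher-order kernel, Inverse probability weighting, M-estimator.

## 1. Introduction

The effect of a treatment often varies with a few characteristics of the recipient, even when many more covariates are needed to remove confounding. Abrevaya et al. (2015) estimate such a reduced dimensional CATE by smoothing inverse probability weighted outcomes. Lee et al. (2017) and Fan et al. (2022) give doubly robust versions.

These estimators are sensitive to outlying responses. Mo and Wang (2026) therefore use, in each treatment arm, a local M-estimator of the kind studied by Härdle (1984) and Härdle and Tsybakov (1988). Their confidence intervals rest on its asymptotic normality, which is stated in their Theorems 4 and 5 and carried over to the CATE in their Section 4.3. This is the result that we reprove.

There are two standard routes to such a result. The first proves consistency and then linearizes the estimating equation. It needs a global argument to exclude distant solutions and a local one to control the remainder (van der Vaart, 1998, Chapter 5). Mo and Wang proceed in this order, following Härdle (1984), and they assume two bounded derivatives of the score and a Lyapunov-type condition. Our account relies on their main text, as we have not seen their supplement.

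The second route is shorter. It inverts a monotone estimating equation (Huber, 1964) or uses convexity of the criterion (Hjort and Pollard, 1993). This works well for nonnegative kernels, and we claim no saving over it in that special case. It does not give the theorem at hand, which allows kernels of every order. A kernel of order greater than two takes negative values, so the equation need not be monotone and may have several solutions.

Our proof obtains consistency and linearization together for all of these kernels. We divide the increment of the score by its own expectation. The quotient is bounded, has mean exactly one, and is continuous in the parameter on the compact line $[-\infty,\infty]$. Its kernel average therefore tends to one uniformly. This has three consequences:

1. There is no preliminary consistency theorem and no Taylor remainder for the estimator.
2. The only probability estimates needed are Chebyshev's inequality and the central limit theorem.
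3. The conclusion holds for every solution. It also holds for Huber's score, which Mo and Wang use numerically but which their smoothness assumption excludes.

The ingredients have a history. The closest argument known to us is that of Boos and Serfling (1980), who recover the error of an M-estimate through a difference quotient of the population estimating function and treat consistency separately. Huber (1967) divides the score by a deterministic function to control it at infinity, and Pollard (1985) works with remainders divided by the distance to the true parameter. Our finite-grid step is the usual proof of a uniform law of large numbers on a compact set (Wald, 1949; Jennrich, 1969). What we add is the use of a single normalization that serves both at zero and at infinity.

Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. Complete proofs are in the Supplementary Materials at the end of this paper.

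## 2. The Outlier-Resistant CATE Estimator

### 2.1 Definition of the Target

Let $T\in\{0,1\}$ be the treatment, $Y^{(0)}$ and $Y^{(1)}$ the potential outcomes, and $X$ the covariates. We observe independent copies $(T_i,Y_i,X_i)$, $i\le n$, of $(T,Y^{(T)},X)$. Let $X_1$ be a $d$-dimensional subvector of $X$ with density $g$, and fix a point $x_1$. The target is

$$\tau(x_1)=\mu_1-\mu_0,\qquad \mu_j=E(Y^{(j)}\mid X_1=x_1).$$

Put $e^{(j)}=Y^{(j)}-\mu_j$, and let $f_j(\cdot\mid u)$ be its density given $X_1=u$. The center $\mu_j$ does not move with $u$. For a bounded Borel function $\phi$, write

$$F_j\phi=\int\phi(y)f_j(y\mid x_1)\,dy .$$

### 2.2 Identification

Let $\pi_j(x)=P(T=j\mid X=x)$, and let $\psi$ be a bounded score function.

**Assumption 1.** $(Y^{(0)},Y^{(1)})\perp T\mid X$, and $c\le\pi_1(X)\le1-c$ almost surely for some $c>0$.

**Assumption 2.** The function $\psi$ is odd, and $f_j(\cdot\mid x_1)$ is even.

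Conditioning on $(X,Y^{(j)})$ shows that, for bounded Borel $\phi$,

$$E\left[\frac{1\{T=j\}}{\pi_j(X)}\,\phi(X,e^{(j)})\,\Big|\,X_1\right]=E[\phi(X,e^{(j)})\mid X_1]. \tag{2.1}$$

Assumption 2 is used only through $F_j\psi=0$. If the conditional mean does not exist, $\mu_j$ may be taken to be the center of symmetry.

### 2.3 The Estimating Equation

Choose a kernel $K$, a bandwidth $h$, and propensity estimates $\hat\pi_1$ and $\hat\pi_0=1-\hat\pi_1$. Set $N=nh^d$ and

$$\hat w_i^{(j)}=\frac{1\{T_i=j\}}{Ng(x_1)\hat\pi_j(X_i)}K\Big(\frac{X_{i1}-x_1}{h}\Big),\qquad S_j(t)=\sum_{i=1}^n\hat w_i^{(j)}\psi(e_i^{(j)}-t).$$

Let $w_i^{(j)}$ be the same weight with $\pi_j$ in place of $\hat\pi_j$. Up to a constant factor, the estimating equation of Mo and Wang is

$$\sum_{i=1}^n\hat w_i^{(j)}\psi(Y_i-\hat\mu_j)=0,\qquad\text{that is,}\qquad S_j(\hat\mu_j-\mu_j)=0. \tag{2.2}$$

Throughout, $\hat\mu_j$ is any random variable that solves (2.2) with probability tending to one, and $\hat\tau(x_1)=\hat\mu_1-\hat\mu_0$.

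## 3. Asymptotic Properties of the Estimator

Fix an integer $s\ge2$. The assumptions are numbered to match their counterparts in Mo and Wang (2026). A statement about one arm $j$ requires them only for that arm.

**Assumption 3.** $\sup_x|\hat\pi_1(x)-\pi_1(x)|=o_p(N^{-1/2})$.

**Assumption 4.** The function $\psi$ is bounded, nondecreasing and Lipschitz, and $D_j:=F_j\psi'>0$. We set $\psi'=0$ on the Lebesgue null set where the derivative does not exist.

**Assumption 5.** For almost every $y$, the map $u\mapsto f_j(y\mid u)$ is continuous at $x_1$. Near $x_1$, the density $g$ is positive and of class $C^s$.

**Assumption 6.**

(a) $m_j(u)=E[\psi(e^{(j)})\mid X_1=u]$ is of class $C^s$ near $x_1$.

(b) $v_j(u)=E[\psi^2(e^{(j)})/\pi_j(X)\mid X_1=u]$ is continuous at $x_1$, and $\sigma_j^2:=v_j(x_1)>0$.

**Assumption 7.** The kernel $K$ is square integrable and has bounded support. Moreover, $\int K=1$ and $\int z^\alpha K(z)\,dz=0$ for all multi-indices with $1\le|\alpha|<s$.

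**Assumption 8.** $N\to\infty$ and $Nh^{2s}\to0$. In particular, $h\to0$.

**Remark 1.** Mo and Wang's standardized statistics presuppose $D_j>0$ and $\sigma_j>0$. Given this, Assumptions 1–5, 7 and 8 follow from the hypotheses of their Theorem 4. In particular, they require a propensity error of $O_p(n^{-1/2})$, a strictly increasing $\psi$ with two bounded continuous derivatives, a conditional density with bounded derivatives in $u$, and $K\in L^{2+\eta}$ for some $\eta>0$.

**Remark 2.** Assumption 6 makes two points explicit. First, the original definition of $m_j$ uses one letter for both the argument of the center and the conditioning value. If both vary, symmetry makes the function identically zero. The Taylor expansion of the bias in their Section 4.2 needs the center to be held fixed, as in (a). Second, their variance formula relies on the continuity in (b), which they do not list. Section S4 shows that the theorem is false if either point is disregarded.

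### 3.1 Consistency and Linearization

Fix an arm and drop the index $j$. We begin with the law of large numbers for kernel averages.

**Lemma 1.** *Under Assumptions 1, 3, 5, 7 and 8, we have $\sum_i|\hat w_i-w_i|=o_p(N^{-1/2})$. Moreover, for every bounded Borel function $\phi$,*

$$\sum_i\hat w_i\phi(e_i)\xrightarrow{P}F\phi,\qquad \sum_i|\hat w_i|\phi(e_i)\xrightarrow{P}\|K\|_1F\phi .$$

Next consider the expected increment of the score,

$$A(t)=\int\{\psi(y)-\psi(y-t)\}f(y\mid x_1)\,dy.$$

Under Assumption 4, $A$ is bounded, continuous and nondecreasing, with $A(0)=0$. Dominated convergence gives $A'(0)=D>0$. Hence, for some $a>0$,

$$|A(t)|\ge a\min(|t|,1)\qquad\text{for all }t. \tag{3.1}$$

Define

$$q(y,t)=\frac{\psi(y)-\psi(y-t)}{A(t)}\quad(t\ne0),\qquad q(y,0)=\frac{\psi'(y)}{D},$$

and let $Q(t)=\sum_i\hat w_i\,q(e_i,t)$. By construction, for every $t$,

$$Fq(\cdot,t)=1\qquad\text{and}\qquad S(t)=S(0)-A(t)Q(t). \tag{3.2}$$

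The estimating equation thus says exactly that $A(\hat t)Q(\hat t)=S(0)$, where $\hat t=\hat\mu-\mu$.

**Theorem 1.** *Under Assumptions 1–5, 7 and 8,*

$$\sup_{t\in\mathbb R}|Q(t)-1|\xrightarrow{P}0. \tag{3.3}$$

*Consequently, (2.2) has a solution with probability tending to one, and any choice of solution satisfies*

$$\hat\mu-\mu=\frac{S(0)}{D+o_p(1)}\xrightarrow{P}0. \tag{3.4}$$

**Remark 3.** Statement (3.3) replaces three steps of the classical proof. At $t=0$ it is the convergence of the empirical derivative. Near zero it controls the linearization error. Away from zero it excludes distant solutions. Its proof treats all $t$ alike, using a grid that does not depend on $n$.

### 3.2 Asymptotic Normality

It remains to study $S_j(0)$, which is an ordinary kernel average. Its bias, computed with the true propensity score, is described by

$$B_j=g(x_1)\,E\sum_iw_i^{(j)}\psi(e_i^{(j)})=\int K(z)\,(m_jg)(x_1+hz)\,dz .$$

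Define

$$Z_j=\frac{\sqrt{Ng(x_1)}\,D_j}{\|K\|_2\,\sigma_j}\Big\{\hat\mu_j-\mu_j-\frac{B_j}{D_jg(x_1)}\Big\},\qquad Z_j^*=\frac{\sqrt{Ng(x_1)}\,D_j}{\|K\|_2\,\sigma_j}(\hat\mu_j-\mu_j).$$

**Theorem 2.** *Under Assumptions 1–8 for arm $j$, we have $B_j=O(h^s)$, and both $Z_j$ and $Z_j^*$ converge in distribution to $\mathcal N(0,1)$. If the assumptions hold for both arms, then $(Z_0^*,Z_1^*)\xrightarrow{D}\mathcal N(0,I_2)$.*

The assertions about $Z_1$ and $Z_1^*$ are Theorems 4 and 5 of Mo and Wang. Their $B_n(x_1)$ is our $B_1$, and their $\sigma^2(x_1)$ equals $\sigma_1^2$ by (2.1). Their $C_1(x_1)$ is $D_1$, with the outcome understood to be $Y^{(1)}$, in agreement with their Section 4.3.

**Remark 4.** For Huber's score $\psi(y)=\max\{-b,\min(y,b)\}$, Assumption 4 reduces to $P(|e^{(j)}|<b\mid X_1=x_1)>0$.

### 3.3 Asymptotic Normality of $\hat\tau(x_1)$

Taking the difference of the two arms in Theorem 2 gives the result for the CATE.

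**Corollary 1.** *Under Assumptions 1–8 for both arms,*

$$\frac{\sqrt{nh^dg(x_1)}}{\|K\|_2\,\sigma_\tau}\{\hat\tau(x_1)-\tau(x_1)\}\xrightarrow{D}\mathcal N(0,1),\qquad \sigma_\tau^2=\frac{\sigma_1^2}{D_1^2}+\frac{\sigma_0^2}{D_0^2}.$$

This agrees with the variance in Section 4.3 of Mo and Wang, because the cross term there contains the factor $T(1-T)=0$.

## 4. Conclusions and Future Directions

Dividing the score increment by its expectation reduces the robust CATE estimator to a ratio of kernel averages. The limit theory then proceeds as for the Nadaraya–Watson estimator, with a law of large numbers for the denominator and a central limit theorem for the numerator. The signs of the weights play no role.

Our results are pointwise in $x_1$ and concern monotone scores. For a redescending score, (3.1) fails at infinity, and a rule for selecting a solution is needed. Confidence bands would require a version of (3.3) that is also uniform in $x_1$.

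## Supplementary Materials

We use two textbook results, both in Chapter 2 of van der Vaart (1998).

*Scheffé's lemma.* Probability densities that converge almost everywhere to a probability density converge to it in $L^1$.

*Lindeberg–Feller theorem.* For each $n$, let $\xi_1,\dots,\xi_n$ be independent random vectors with finite variances. Suppose that $\sum_i\operatorname{Cov}\xi_i\to\Sigma$ and that $\sum_iE[\|\xi_i\|^21\{\|\xi_i\|>\varepsilon\}]\to0$ for every $\varepsilon>0$. Then $\sum_i(\xi_i-E\xi_i)\xrightarrow{D}\mathcal N(0,\Sigma)$.

### S1. Proof of Lemma 1

By Assumption 5 and Scheffé's lemma, $r(u)=g(u)\int\phi(y)f(y\mid u)\,dy$ is continuous at $x_1$. Since $K$ has bounded support, (2.1) and a change of variables give

$$E\sum_iw_i\phi(e_i)=\frac1{g(x_1)}\int K(z)\,r(x_1+hz)\,dz\to F\phi .$$

The variance of the sum is at most

$$n\|\phi\|_\infty^2Ew_1^2\le\frac{\|\phi\|_\infty^2}{Nc^2g(x_1)^2}\int K^2(z)g(x_1+hz)\,dz=O(1/N).$$

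Chebyshev's inequality gives the first limit for the weights $w_i$. Replacing $K$ by $|K|$ gives the second. In particular $\sum_i|w_i|=O_p(1)$, so Assumptions 1 and 3 yield

$$\sum_i|\hat w_i-w_i|\le\max_i\Big|\frac{\pi_j(X_i)}{\hat\pi_j(X_i)}-1\Big|\sum_i|w_i|=o_p(N^{-1/2}).$$

Both limits therefore hold for $\hat w_i$ as well. ∎

### S2. Proof of Theorem 1

The function $q$ is bounded, by (3.1) and because $\psi$ is bounded and Lipschitz. Whenever $\psi$ is differentiable at $y$, the map $t\mapsto q(y,t)$ is continuous on $\mathbb R$. It has finite limits at $\pm\infty$, because $\psi$ and $A$ are bounded and monotone and (3.1) holds.

Let $[t]_k$ be the point nearest to $t$ in the finite grid $G_k=k^{-1}\mathbb Z\cap[-k,k]$, with ties rounded down. Put

$$\omega_k(y)=\sup_t|q(y,t)-q(y,[t]_k)|.$$

The supremum may be taken over rational $t$, so $\omega_k$ is Borel. By the first paragraph, the $\omega_k$ are uniformly bounded and tend to zero almost everywhere. Hence $F\omega_k\to0$. For fixed $k$, Lemma 1 and $Fq(\cdot,t)=1$ give

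$$\sup_t|Q(t)-1|\le\max_{t\in G_k}|Q(t)-1|+\sum_i|\hat w_i|\,\omega_k(e_i)=\|K\|_1F\omega_k+o_p(1).$$

Since $k$ is arbitrary, (3.3) follows.

By Lemma 1, $S(0)\xrightarrow{P}F\psi=0$. Then (3.2) gives $S(\pm1)\xrightarrow{P}-A(\pm1)$. These limits have opposite signs, so the continuous function $S$ has a zero with probability tending to one.

For any choice of zero $\hat t$, (3.2) and (3.3) give

$$A(\hat t)=\frac{S(0)}{1+o_p(1)}\xrightarrow{P}0.$$

By (3.1), $\hat t\xrightarrow{P}0$. Thus $A(\hat t)=\hat t\,\{D+o_p(1)\}$, which proves (3.4). ∎

### S3. Proof of Theorem 2

Expand $m_jg$ about $x_1$ in the integral defining $B_j$. The constant term vanishes because $m_j(x_1)=F_j\psi=0$. The terms of degrees $1,\dots,s-1$ vanish by Assumption 7. Hence $B_j=O(h^s)$, so $\sqrt NB_j\to0$ and $Z_j-Z_j^*\to0$.

Let $\xi_i$ have coordinates $\xi_{ij}=\sqrt N\,w_i^{(j)}\psi(e_i^{(j)})$, where $j$ ranges over the arms under consideration. No subject belongs to both arms, so the product of two different coordinates is zero. By (2.1),

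$$nE\xi_{1j}=\frac{\sqrt NB_j}{g(x_1)}\to0,\qquad nE\xi_{1j}^2=\int K^2(z)\frac{(v_jg)(x_1+hz)}{g(x_1)^2}\,dz\to\frac{\|K\|_2^2\sigma_j^2}{g(x_1)}. \tag{S.1}$$

For some constant $M$, we have $\|\xi_i\|\le MN^{-1/2}|K((X_{i1}-x_1)/h)|$. Dominated convergence therefore gives

$$nE[\|\xi_1\|^21\{\|\xi_1\|>\varepsilon\}]\le M^2\int_{\{M|K|>\varepsilon\sqrt N\}}K^2(z)g(x_1+hz)\,dz\to0.$$

By Lemma 1 and the Lindeberg–Feller theorem,

$$\big(\sqrt N\,S_j(0)\big)_j=\sum_i\xi_i+o_p(1)\xrightarrow{D}\mathcal N\Big(0,\frac{\|K\|_2^2}{g(x_1)}\operatorname{diag}(\sigma_j^2)\Big).$$

Now apply (3.4) and Slutsky's lemma. ∎

### S4. The Role of Assumption 6

The following examples justify Remark 2 and are not used in the proofs.

Take $d=1$, $x_1=0$, $s=6$ and $h=n^{-1/11}$, so that $N^{-1/2}=h^5$ and $Nh^{2s}=h^2$. Let $g$ be smooth, positive, and constant near zero. Let $\hat\pi_j=\pi_j$ and $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Let $\epsilon\sim\mathcal N(0,1)$ be independent of $(X,T)$, and put $Y^{(0)}=\epsilon$.

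Choose a bounded even kernel of order six on $[-1,1]$ with

$$\int K(z)|z|^{3/2}dz=1,\qquad\int K(z)|z|^3dz=\int K(z)|z|^{9/2}dz=0.$$

Such a kernel exists because distinct powers of $|z|$ are linearly independent, so finitely many of these moments can be prescribed freely.

Both examples satisfy the hypotheses of Mo and Wang's Theorem 4 if their $m_j$ is read with a moving center. Here the sign-change condition of their Theorem 3 is taken in the direction appropriate to an increasing $\psi$; the printed inequalities are reversed.

**Example 1 (part (a) fails).** Let $\pi_1=1/2$ and $Y^{(1)}=\rho(X_1)+\epsilon$, where $\rho$ has a bounded continuous derivative and equals $|u|^{3/2}$ near zero. In arm 1,

$$A(t)=2\Phi(t/\sqrt2)-1=Dt+\beta t^3+O(|t|^5),\qquad\beta\neq0.$$

Put $\delta=h^{3/2}$. For small $h$,

$$ES(t)=\int K(z)A(\delta|z|^{3/2}-t)\,dz.$$

Thus $ES(0)=D\delta+O(\delta^5)$, and the centering in $Z_1$ is $b_n=ES(0)/D=\delta+O(\delta^5)$. It follows that

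$$ES(b_n)=\beta\delta^3\int K(z)(|z|^{3/2}-1)^3dz+O(\delta^5)=2\beta h^{9/2}+O(\delta^5).$$

Suppose that $\hat t-t_n=O_p(h^5)$ for a deterministic sequence $t_n$. Since $S$ has Lipschitz constant $O_p(1)$, we get $S(t_n)=O_p(h^5)$. Since $\operatorname{Var}S(t_n)=O(h^{10})$, this forces $ES(t_n)=O(h^5)$. That is false both for $t_n=0$ and for $t_n=b_n$. Hence neither $Z_1^*$ nor $Z_1$ is bounded in probability.

**Example 2 (part (b) fails).** Let $Y^{(1)}=\epsilon$, with $\pi_1=1/2$ on $\{X_1\ge0\}$ and $\pi_1=1/4$ elsewhere. Put $\kappa=E\psi^2(\epsilon)$. Then $v_1(u)=2\kappa$ for $u\ge0$ and $v_1(u)=4\kappa$ for $u<0$. Since $K$ is even, the second limit in (S.1) has $3\kappa$ in place of $\sigma_1^2=2\kappa$. The rest of Section S3 is unchanged, so $Z_1=Z_1^*\xrightarrow{D}\mathcal N(0,3/2)$.
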